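\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\bo}{\bar\omega}
\newcommand{\bn}{\bar\nu}

\begin{document}
\title[The limit of doubly stochastic Gauss--Seidel methods]
{On the limit of doubly stochastic Gauss--Seidel methods: Student's law and sharp stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

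\begin{abstract}
When a linear system has many solutions, the doubly stochastic Gauss--Seidel method with heavy ball momentum converges to a random one. We determine its distribution. Let $r$ be the rank, $\alpha$ the stepsize, $\omega$ the momentum parameter, and $\nu=2(1-\omega)/\alpha-r+2$. If single steps are small relative to the current error, then the limit follows \emph{Student's $t$ law} with $\nu$ degrees of freedom, centered at the solution nearest to the initial point. We prove this with a Berry--Esseen bound, and neither the law nor the bound depends on the singular values. The same number decides stability. Outside a small window, the method converges almost surely if $\nu>0$, diverges almost surely if $\nu<0$, and converges in $p$-th mean exactly when $p<\nu$. The results apply to all $\pm1$ matrices with $n$ columns and rank $r\gg\sqrt n$ and, for a rounded variant of the method, to all matrices of such rank. For arbitrary matrices, we also improve the known mean square rate in the rank-deficient case from $1-\sigma_{\min}^4(A)/\|A\|_F^4$ to $1-\sigma_{\min}^2(A)/(r\|A\|_F^2)$.
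\end{abstract}

\maketitle

\section{Introduction}

Randomized row and column methods solve a large linear system by touching a small part of it at each step. Since the work of Strohmer and Vershynin \cite{SV} on the randomized Kaczmarz (RK) method, their analysis has concentrated on the speed of convergence. If the system has many solutions, one also wants to know which of them is returned. RK returns the solution nearest to the initial point. A method that updates single coordinates returns, in general, a random solution.

Consider a consistent system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad \operatorname{rank}(A)=r.
\end{equation}
The \emph{doubly stochastic Gauss--Seidel} (DSGS) method of Razaviyayn, Hong, Reyhanian and Luo \cite{RHRL} picks a pair $(i,j)$ with probability $a_{i,j}^2/\|A\|_F^2$ and relaxes the $i$-th equation in the $j$-th unknown. Han and Xie \cite{HX} placed it in the pseudoinverse-free framework
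\begin{equation}\label{framework}
x^{k+1}=x^k-\alpha T_1T_2^\top A^\top S_1S_2^\top(Ax^k-b)+\omega(x^k-x^{k-1}),
\end{equation}
which combines four random matrices with Polyak's momentum \cite{Polyak}. In this way they obtained DSGS with momentum (mDSGS),
\begin{equation}\label{mdsgs}
x^{k+1}=x^k-\alpha\frac{\langle a_i,x^k\rangle-b_i}{a_{i,j}}e_j+\omega(x^k-x^{k-1}).
\end{equation}
For $r<n$ and suitable parameters, they showed that the residual tends to zero in mean square and that $\E[x^k]$ tends to the solution $x^0_*$ nearest to $x^0$. As they point out in \cite[Section 7]{HX}, a residual bound does not identify the limit.

In this paper we ask for the \emph{distribution} of the limit $x^\infty$. This vector is the output of an infinite product of noncommuting random matrices, so one would expect its law to depend on $A$ in a complicated way. We show that, when single steps are small,
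\begin{equation}\label{informal}
x^\infty\ \approx\ x^0_*+\|x^0-x^0_*\|\,\frac{G}{\chi_\nu},\qquad \nu=\frac{2(1-\omega)}{\alpha}-r+2,
\end{equation}
in the sense of marginal distributions. Here $G$ is a standard Gaussian vector in the null space of $A$, and $\chi_\nu^2$ is an independent chi-square variable with $\nu$ degrees of freedom. The right-hand side depends on the system only through its solution set.

{\bf The diffusion picture.}
The following heuristic explains \eqref{informal}; it is not used in the proofs. Let $\omega=0$, $H=A^\top A/\|A\|_F^2$ and $q=\|Ax-b\|^2/\|A\|_F^2$. If $A$ has no zero entry, a step of \eqref{mdsgs} has mean $-\alpha H(x-x^0_*)$ and second moment matrix exactly $\alpha^2qI$. Replace the iteration by a diffusion with these coefficients and measure time by $\alpha^2\int q$. The null space component becomes a Brownian motion. The distance to the solution set becomes an independent Bessel process of dimension $2-\nu$, whatever $H$ is. For $\nu>0$ this process reaches zero at a time distributed as $\|x^0-x^0_*\|^2/\chi_\nu^2$, which gives \eqref{informal}.

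There are two obstacles to a proof. The number of relevant steps grows without bound with the condition number, so errors cannot be accumulated over a fixed time horizon. Moreover, the approximation is false at some states. For example, let $A$ consist of $r$ rows of a Hadamard matrix, let $\alpha=2/r$, and let $x-x_*^0$ be parallel to a row. Then the next step leaves the distance exactly unchanged, whereas the diffusion makes it fluctuate. We overcome both obstacles with a bounded correction to the Lyapunov function, built from fourth powers of the residuals along the mean trajectory.

\subsection{Our contribution}

We study the members of \eqref{framework} whose steps have an isotropic second moment.
\begin{itemize}
\item[1.] We prove \eqref{informal} with a bound on the Kolmogorov distance in every direction (Theorem \ref{thm:student}). The bound is uniform in the singular values and in $\nu\geq\nu_0>0$. It therefore covers both the heavy-tailed limits of large stepsizes and the nearly Gaussian limits of ordinary ones. In the Gaussian range a Lindeberg condition suffices (Theorem \ref{thm:clt}).
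\item[2.] We locate the thresholds for almost sure convergence and for convergence of each moment (Theorem \ref{thm:threshold}). For mDSGS on any $\pm1$ matrix with $r\gg\sqrt n$, the critical stepsize for the $p$-th moment is
\[
\alpha=\frac{2(1-\omega)}{r-2+p+O(\sqrt n/r)},
\]
and $p=0$ gives the almost sure threshold. This appears to be new even for nonsingular $A$ and $\omega=0$.
\item[3.] Without any smallness condition, we compute the covariance of $x^\infty$ exactly. We also show that mDSGS converges linearly in mean square on every consistent system, for all $\omega\in[0,1)$ and $\alpha<2(1-\omega)/r$ (Theorem \ref{thm:ms}).
\end{itemize}

\subsection{Related work}

Put $\lambda_r=\sigma_{\min}^2(A)/\|A\|_F^2\leq1/r$. For full column rank, DSGS converges in mean square when $\alpha<2/n$ \cite[Theorem 1]{RHRL}. For general $A$, the results known to us require $\alpha<2\lambda_r$ and give at best the factor $1-\lambda_r^2$; see \cite[Theorem 2]{RHRL}, \cite[Theorem 11]{DS} and \cite[Section 5.3]{HX}. The last of these allows momentum, but its hypotheses force $\omega<\lambda_r^2/4$. Exact second moment calculations with momentum, similar in kind to Theorem \ref{thm:ms}, were made for zeroth-order methods in \cite{Song}. Exact stability criteria for products of random matrices are classical under rotation invariance \cite{CN}, which \eqref{mdsgs} does not have.

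Ma, Needell and Ramdas \cite{MNR} observed that randomized Gauss--Seidel misses the least-norm solution and designed an extended method that finds it. Random limits also occur in consensus algorithms that preserve the average only in expectation. Their mean and variance are studied in \cite{FH,PTJ}, and \cite{PTJ} describes their distribution as an open problem. Heavy tails of stochastic gradient descent with persistent noise are studied in \cite{GSZ}, and are related to Student laws through a diffusion model in \cite{JK}. In our setting the noise dies out and the iterates converge.

The closest work is that of Wojtowytsch \cite{Woj} on a continuous-time model with isotropic noise proportional to the loss. He finds an invariant density whose local integrability is decided by the codimension of the set of minimizers, and his threshold corresponds to $\nu=0$. Changing time by the loss is an idea of Mori et al.\ \cite{Mori}. The law of the Bessel hitting time is equivalent to Dufresne's identity \cite{Duf}, and the Student density is the Poisson kernel of the extension problem in \cite{CS}. Thus the ingredients of the diffusion picture are known. Our contribution is to prove its conclusions for the discrete algorithm, uniformly in the conditioning. We use the heavy ball Lyapunov function of \cite{GFJ}, and our correction is an instance of the perturbed test function method \cite{Kus}.

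\subsection{Organization}
Section 2 fixes the notation and the sampling assumption. Section 3 states the method and its mean square behavior. Section 4 gives the thresholds and the law of the limit. Section 5 treats particular methods, and Section 6 lists what remains open. All proofs are in the Appendix.

\section{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $a_i^\top$ for the rows of $A$. We assume that no row is zero and that $r\geq2$. Set
\[
\hat a_i=\frac{a_i}{\|a_i\|},\qquad \pi_i=\frac{\|a_i\|^2}{\|A\|_F^2},\qquad H=\frac{A^\top A}{\|A\|_F^2}=\sum_{i=1}^m\pi_i\hat a_i\hat a_i^\top .
\]
Then $\Tr(H)=1$, and the smallest nonzero eigenvalue of $H$ is $\lambda_r$. We use $\langle x,y\rangle_H=x^\top Hy$ and the associated seminorm $\|\cdot\|_H$. Let $P=A^\dagger A$ and $Q=I-P$ be the orthogonal projectors onto the row space and onto $\Null(A)$. The solution nearest to $x^0$ is $x^0_*=A^\dagger b+Qx^0$, and the distance from $x$ to the solution set is $\dist(x)=\|P(x-x^0_*)\|$. We assume that
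\[
D:=\dist(x^0)=\|x^0-x^0_*\|>0 .
\]
For $\nu>0$, let $F_\nu$ be the distribution function of Student's law, so that
\[
F_\nu'(t)=c_\nu\Big(1+\frac{t^2}{\nu}\Big)^{-(\nu+1)/2},\qquad c_\nu=\frac{\Gamma((\nu+1)/2)}{\sqrt{\nu\pi}\,\Gamma(\nu/2)}\leq1 .
\]

Each iteration draws a row index $i$ and a direction $u\in\R^n$.

\begin{assumption}\label{ass}
The pairs $(i,u)$ are independent and identically distributed over the iterations. Row $i$ has probability $\pi_i$, and for some constant $\beta$,
\[
\E[u\mid i]=\hat a_i,\qquad \E[uu^\top\mid i]=\beta I .
\]
\end{assumption}

Jensen's inequality gives $\beta\geq1$. For mDSGS we have $u=\|a_i\|e_j/a_{i,j}$ with conditional probability $a_{i,j}^2/\|a_i\|^2$. Hence $\E[uu^\top\mid i]\preceq I$ for every $A$, and Assumption \ref{ass} holds with $\beta=1$ if $A$ has no zero entry.

For $\alpha>0$ and $\omega\in[0,1)$ we define
\begin{equation}\label{params}
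\gamma=\frac{\alpha}{1-\omega},\qquad \bo=\frac{\omega}{1-\omega},\qquad \nu=\frac{2}{\beta\gamma}-r+2 .
\end{equation}

\section{The isotropic pseudoinverse-free method}

The method is stated in Algorithm \ref{alg}. It is the case $T_1=u$, $T_2=\hat a_i$, $S_1=S_2=e_i/\|a_i\|$ of \eqref{framework}, and it satisfies the unbiasedness condition $\E[T_1T_2^\top A^\top S_1S_2^\top]=A^\top/\|A\|_F^2$ of \cite{HX}. From now on $\{x^k\}$ denotes its iterates, and Assumption \ref{ass} is in force unless we say otherwise.

\begin{algorithm}[htpb]
\caption{The isotropic pseudoinverse-free method with momentum}\label{alg}
\begin{algorithmic}
\Require $A$, $b$, the distribution of $(i,u)$, $\alpha>0$, $\omega\in[0,1)$, and $x^1=x^0\in\R^n$.
\For{$k=1,2,\ldots$}
\State Draw $(i,u)$ and set $\displaystyle x^{k+1}=x^k-\alpha\frac{\langle a_i,x^k\rangle-b_i}{\|a_i\|}\,u+\omega(x^k-x^{k-1})$.
\EndFor
\end{algorithmic}
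\end{algorithm}

The first two moments of the limit can be computed exactly.

\begin{theorem}\label{thm:ms}
Suppose that $\nu>2$, that is, $\beta\gamma r<2$.
\begin{itemize}
\item[(i)] With $\eta=1-\min\{1,2-\beta\gamma r\}\,\alpha\lambda_r$, we have
\[
\E[\dist(x^{k+1})^2]\leq(1+\bo\gamma)D^2\sum_{j=0}^k\omega^{k-j}\eta^j,\qquad k\geq0 .
\]
The iterates converge almost surely and in mean square to a solution $x^\infty$, and $\E[x^\infty]=x^0_*$. This part remains true if the condition $\E[uu^\top\mid i]=\beta I$ is weakened to $\E[uu^\top\mid i]\preceq\beta I$.
\item[(ii)] The covariance matrix of $x^\infty$ is $\tau Q$, where
\[
\tau=\frac{D^2+\frac{1+\omega}{1-\omega}(x^0-x^0_*)^\top B(x^0-x^0_*)}{\nu-2+\Tr(B)},\qquad B=\omega\gamma H\big((1+\omega)I+\omega\gamma H\big)^{-1}.
\]
Here $0\leq\Tr(B)\leq\gamma/2$. In particular, $\tau=D^2/(\nu-2)$ if $\omega=0$.
\end{itemize}
\end{theorem}

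\begin{remark}
For DSGS with $\alpha=1/r$, part (i) gives the factor $1-\lambda_r/r$ on every consistent system. The iteration bound thus drops from $O(\lambda_r^{-2}\log\varepsilon^{-1})$ to $O(r\lambda_r^{-1}\log\varepsilon^{-1})$. If in addition $A$ has no zero entry and $x^0=0$, part (ii) gives
\[
\E[\|x^\infty\|^2]=\frac nr\,\|A^\dagger b\|^2 .
\]
\end{remark}

\section{Sharp stepsizes and the law of the limit}

We measure the size of a single step by
\[
\delta=\gamma\,\esssup\|Pu\|,\qquad \delta_\theta=\gamma\,\esssup|\langle\theta,u\rangle|,
\]
where $\theta$ is a unit vector in $\Null(A)$. For mDSGS on a $\pm1$ matrix, both are at most $2\sqrt n/(r+\nu-2)$.

\subsection{Convergence of iterates: Sharp thresholds}

\begin{theorem}\label{thm:threshold}
Fix $\omega\in[0,1)$ and $p_0\geq1$. There are $\delta_0,C>0$, depending only on $\omega$ and $p_0$, such that the following holds whenever $\delta\leq\delta_0$.
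\begin{itemize}
\item[(i)] Let $0<|p|\leq p_0$ and $|p-\nu|\geq C\delta$. Then $\eta_p:=1+p(p-\nu)\beta\gamma^2\lambda_r/16$ is positive, and for all $k\geq0$,
\begin{align*}
\E[\dist(x^{k+1})^p]&\leq C\,\eta_p^k\,D^p&&\text{if } p(p-\nu)<0,\\
\E[\dist(x^{k+1})^p]&\geq C^{-1}\eta_p^k\,D^p&&\text{if } p(p-\nu)>0 .
\end{align*}
\item[(ii)] If $\nu\geq C\delta$, then almost surely $x^k$ converges at a linear rate to a solution $x^\infty$. If $\nu\leq-C\delta$, then almost surely $\dist(x^k)$ tends to infinity exponentially fast.
\end{itemize}
\end{theorem}

Thus for $C\delta\leq\nu\leq2-C\delta$, almost every run of the algorithm solves the system while the mean square error grows exponentially.

\subsection{Distribution of the limit: Student's law}

For a unit vector $\theta\in\Null(A)$, set
\[
\Theta=\frac{\sqrt\nu\,\langle\theta,x^\infty-x^0_*\rangle}{D}.
\]
The next theorem is our main result.

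\begin{theorem}\label{thm:student}
Fix $\omega\in[0,1)$ and $\nu_0>0$. There are $\delta_0,C>0$, depending only on $\omega$ and $\nu_0$, with the following property. If $\nu\geq\nu_0$ and $\delta\leq\delta_0$, then $x^\infty$ exists almost surely, and for every unit vector $\theta\in\Null(A)$,
\[
\sup_{t\in\R}\big|\Prob(\Theta\leq t)-F_\nu(t)\big|\leq C\big(\delta+\sqrt\nu\,\delta_\theta\big).
\]
\end{theorem}

Since the bound holds in every direction, it also determines joint laws and the distance to $x_*^0$.

\begin{corollary}\label{cor}
Fix $\omega\in[0,1)$ and $\nu>0$. Consider any sequence of systems, initial points and distributions, with stepsizes determined by \eqref{params}, such that $\gamma\esssup\|u\|\to0$.
\begin{itemize}
\item[(i)] For fixed $\ell$ and orthonormal $\theta_1,\ldots,\theta_\ell\in\Null(A)$, the vector $(\langle\theta_j,x^\infty-x^0_*\rangle/D)_{j\leq\ell}$ converges in distribution to $G/\chi_\nu$, where $G\sim\mathcal N(0,I_\ell)$ is independent of $\chi_\nu$.
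\item[(ii)] If $n-r\to\infty$, then $\|x^\infty-x^0_*\|^2/((n-r)D^2)$ converges in distribution to $1/\chi_\nu^2$.
\end{itemize}
\end{corollary}

In particular, for fixed $\nu$ the distance to the nearest solution does not concentrate, however large the dimension is.

\subsection{Distribution of the limit: The Gaussian range}

If the stepsize stays below the threshold by a fixed factor, rare large steps can be allowed.

\begin{theorem}\label{thm:clt}
Fix $\omega\in[0,1)$ and $c_0>0$. Consider any sequence of systems, initial points, distributions, stepsizes and unit vectors $\theta\in\Null(A)$ with $r\to\infty$ and $\nu\geq c_0r$. Suppose that for every $\varepsilon>0$,
\begin{equation}\label{lindeberg}
\max_i\frac{\E\big[\|Pu\|^2\mathbf 1_{\{\gamma\|Pu\|>\varepsilon\}}\mid i\big]}{\beta r}\to0,\qquad
\max_i\frac{\E\big[\langle\theta,u\rangle^2\mathbf 1_{\{\sqrt\nu\gamma|\langle\theta,u\rangle|>\varepsilon\}}\mid i\big]}{\beta}\to0 .
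\end{equation}
Then $\Theta$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

\section{Special cases and a new method}

\subsection{Doubly stochastic Gauss--Seidel with momentum}

Suppose that $A$ has no zero entry and that the moduli of the entries in each row differ by a factor of at most $\Lambda$. For $\pm1$ matrices, $\Lambda=1$. Then $\beta=1$ and $\|u\|\leq\Lambda\sqrt n$. Hence $\delta\leq\Lambda\gamma\sqrt n$, and for $\nu>0$,
\begin{equation}\label{flat}
\delta+\sqrt\nu\,\delta_\theta\leq\frac{2\Lambda\sqrt n}{r+\nu-2}\big(1+\sqrt\nu\,\|\theta\|_\infty\big).
\end{equation}
For fixed $\nu$ and $\Lambda$, this tends to zero when $r/\sqrt n\to\infty$. If $r$ is proportional to $n$, it is $O(n^{-1/2})$ for fixed $\nu$, and $O(\|\theta\|_\infty)$ uniformly in $\nu$. No randomness or conditioning of $A$ is assumed.

The experiments in \cite{HX} use $\alpha=1/n$ for matrices of full rank and recommend $\omega=0.4$. For $r=n$, this stepsize gives $\nu=(1-2\omega)n+2$. So Theorem \ref{thm:ms} proves convergence for all $\omega<1/2$. For fixed $\Lambda$ and $\omega>1/2$, Theorem \ref{thm:threshold} proves almost sure divergence once $n$ is large.

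\subsection{Gaussian coefficient matrices}

Gaussian matrices have very small entries, so we use Theorem \ref{thm:clt}. Let $A$ have independent $\mathcal N(0,1)$ entries, with $m/n\to c\in(0,1)$, and run mDSGS with $\gamma=1/m$. Then $r=m$ and $\nu=m+2$. By Chernoff bounds and the Borel--Cantelli lemma, almost surely for all large $n$, every row has norm at most $2\sqrt n$ and has at most $2n^{2/3}$ entries of modulus below $n^{-1/3}$.

Suppose that $\|\theta\|_\infty=o(n^{-1/3})$. For large $n$, only these small entries can contribute to \eqref{lindeberg}. An entry in column $j$ contributes at most $P_{jj}\leq1$ to the first expectation and at most $\theta_j^2$ to the second. The two ratios are therefore at most $2n^{2/3}/m$ and $2n^{2/3}\|\theta\|_\infty^2$. Hence, conditionally on $A$, the variable $\Theta$ is asymptotically standard normal.

\subsection{A rounded method for arbitrary matrices}

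Zero entries destroy the isotropy of mDSGS, but random rounding restores it. Let $L=\sqrt n\max_i\|\hat a_i\|_\infty\geq1$. Given $i$, draw $j$ uniformly and set
\[
u=\pm L\sqrt n\,e_j\quad\text{with probabilities}\quad\frac12\Big(1\pm\frac{\sqrt n\,a_{i,j}}{L\|a_i\|}\Big).
\]
Then Assumption \ref{ass} holds with $\beta=L^2$. The method still samples one equation and one unknown per step, and it coincides with mDSGS on $\pm1$ matrices. Since $\gamma\|u\|=2\sqrt n/(L(r+\nu-2))$, the bound \eqref{flat} holds with $\Lambda=1$ for \emph{every} matrix $A$. The price is that, for a given $\nu$, the stepsize is smaller by the factor $L^2$.

\subsection{The symmetric matrix case}

For symmetric $A$ with $\Tr(A)\neq0$, the mSGC method of \cite[Section 5.8]{HX} multiplies the direction of mDSGS by $G^\top AG/\Tr(A)$, where $G\sim\mathcal N(0,I_n)$ is independent of $(i,j)$. If $A$ has no zero entry, Assumption \ref{ass} holds with $\beta=1+2\|A\|_F^2/\Tr(A)^2$. Theorem \ref{thm:ms} then gives the covariance of its limit.

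\section{Concluding remarks}

For isotropic pseudoinverse-free methods with small steps, the single number $\nu$ determines whether the iteration converges, which moments converge, and how the limit is distributed. The singular values affect only the speed. To the accuracy of our estimates, momentum affects the thresholds and the limit only through $\alpha/(1-\omega)$.

We have not proved Student's law at fixed $\nu$ for the unrounded method on matrices with very small entries, and rare large steps may change the answer there. We also do not claim that the error terms in Section 4 are optimal. It would be interesting to find the law of the limit for anisotropic members of \eqref{framework}, such as randomized Gauss--Seidel, or DSGS on the incidence matrix of a sparse graph.

\section{Appendix. Proof of the main results}

Let $\mathcal F_k$ be generated by the draws that produce $x^2,\ldots,x^k$, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$. Put $d^k=P(x^k-x^0_*)$ and $q_k=\|d^k\|_H^2$, so that $\dist(x^k)=\|d^k\|$. For $k\geq1$, with $(i,u)$ the draw at step $k$, define
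\begin{gather*}
g^k=\gamma\langle\hat a_i,d^k\rangle u,\qquad h^k=Pg^k,\qquad \xi^k=h^k-\gamma Hd^k,\\
v^k=d^k-d^{k-1},\qquad z^k=d^k+\bo v^k,\qquad y^k=Q\big(x^k+\bo(x^k-x^{k-1})-x^0\big).
\end{gather*}
Assumption \ref{ass} gives
\begin{equation}\label{moments}
\E_k[g^k]=\gamma Hd^k,\qquad \E_k[g^k(g^k)^\top]=\beta\gamma^2q_kI .
\end{equation}
The iteration reads $x^{k+1}=x^k-(1-\omega)g^k+\omega(x^k-x^{k-1})$. Hence $v^1=y^1=0$, and
\begin{equation}\label{rec}
z^{k+1}=z^k-h^k,\qquad v^{k+1}=\omega v^k-(1-\omega)h^k,\qquad y^{k+1}=y^k-Qg^k .
\end{equation}
Since $QH=0$, the sequence $y^k$ is a martingale. The definitions also give
\begin{equation}\label{average}
d^k=\omega d^{k-1}+(1-\omega)z^k,\qquad Q(x^k-x^0)=\omega Q(x^{k-1}-x^0)+(1-\omega)y^k .
\end{equation}
So if $d^k\to0$ and $y^k\to y^\infty$, almost surely or in mean square, then $x^k\to x^0_*+y^\infty$ in the same sense.

Our Lyapunov function is
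\[
V_k=\|z^k\|^2+\bo\gamma q_{k-1},\qquad D^2\leq V_1\leq(1+\bo\gamma)D^2 .
\]
By \eqref{rec},
\begin{equation}\label{increment}
\begin{aligned}
V_{k+1}-V_k&=-2\langle z^k,h^k\rangle+\|h^k\|^2+\bo\gamma(q_k-q_{k-1}),\\
q_k-q_{k-1}&=2\langle d^k,v^k\rangle_H-\|v^k\|_H^2 .
\end{aligned}
\end{equation}
In the conditional expectation the terms in $\langle d^k,v^k\rangle_H$ cancel, and $\E_k[\|h^k\|^2]=\beta\gamma^2rq_k$. Therefore
\begin{equation}\label{drift}
\E_k[V_{k+1}]-V_k=-\gamma(2-\beta\gamma r)q_k-\bo\gamma\|v^k\|_H^2=(2-\nu)\beta\gamma^2q_k-\bo\gamma\|v^k\|_H^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:ms}}

\begin{proof}
(i) Under the weaker assumption, \eqref{drift} holds as an upper bound on $\E_k[V_{k+1}]-V_k$. Since $\gamma\lambda_r\leq2/r^2<1$,
\[
\lambda_rV_k\leq\|d^k+\bo v^k\|_H^2+\bo\|d^k-v^k\|_H^2=\frac{q_k+\bo\|v^k\|_H^2}{1-\omega}.
\]
Hence $\E_k[V_{k+1}]\leq\eta V_k$. By \eqref{average} and convexity, $\|d^{k+1}\|^2\leq\omega\|d^k\|^2+(1-\omega)V_{k+1}$, and the stated bound follows by induction. In particular $\sum_k\E[\|d^k\|^2]<\infty$. So $d^k\to0$ almost surely and in mean square, and the martingale $y^k$ is bounded in $L^2$. It converges in both senses, and $\E[y^\infty]=0$.

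(ii) By \eqref{moments}, the covariance matrix of $y^\infty$ is $\tau Q$ with $\tau=\beta\gamma^2\sum_{k\geq1}\E[q_k]$. Summing \eqref{drift} gives
\begin{equation}\label{sumdrift}
V_1=(\nu-2)\tau+\bo\gamma\sum_{k\geq1}\E[\|v^k\|_H^2].
\end{equation}
Use coordinates in an orthonormal eigenbasis of $H$ on the row space, with eigenvalues $\lambda_\ell$. For fixed $\ell$, let $\mathcal E_k=(v^k_\ell)^2/(1-\omega)+\omega\gamma\lambda_\ell(d^{k-1}_\ell)^2$. From \eqref{moments} and \eqref{rec},
\[
\E_k[\mathcal E_{k+1}]-\mathcal E_k=-(1+\omega+\omega\gamma\lambda_\ell)(v^k_\ell)^2+(1-\omega)\beta\gamma^2q_k .
\]
Let $B_\ell=\omega\gamma\lambda_\ell/(1+\omega+\omega\gamma\lambda_\ell)$ be the corresponding eigenvalue of $B$. Summing over $k$ and using $\E[\mathcal E_k]\to0$, we obtain
\[
\bo\gamma\lambda_\ell\sum_{k\geq1}\E[(v^k_\ell)^2]=B_\ell\big(\tau+\bo\gamma\lambda_\ell(d^0_\ell)^2\big).
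\]
Substitution in \eqref{sumdrift} yields
\[
(\nu-2+\Tr(B))\,\tau=D^2+\sum_\ell\bo\gamma\lambda_\ell(1-B_\ell)(d^0_\ell)^2 .
\]
Finally, $\bo\gamma\lambda_\ell(1-B_\ell)=\frac{1+\omega}{1-\omega}B_\ell$.
\end{proof}

\subsection{One-step estimates and the correction}

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $\omega$, and $\delta$ is below a sufficiently small constant depending only on $\omega$. All estimates hold almost surely. Put $\bn=1+|\nu|$ and
\begin{gather*}
J_k=\frac{V_{k+1}}{V_k}-1,\qquad s_k=\frac{\beta\gamma^2q_k}{V_k},\qquad
\mu_k=\frac{\gamma}{V_k^2}\sum_i\pi_i\langle\hat a_i,d^k\rangle^4,\qquad \kappa_k=\frac{\|v^k\|_H^2}{V_k},\\
N_k=\bn s_k+\mu_k+\kappa_k .
\end{gather*}
The quantity $s_k$ is the natural time increment, while $\mu_k$ and $\kappa_k$ measure the departure from the diffusion picture.

\begin{lemma}\label{lem:step}
For all $k\geq1$ we have $d^k\neq0$, $\|v^k\|\leq2\delta\|d^k\|$, $V_k=(1+O(\delta))\|d^k\|^2$ and $|J_k|\leq C\delta$. Moreover,
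\begin{gather}
\E_k[\|h^k\|^4]\leq C\delta^2N_kV_k^2,\label{fourth}\\
J_k=-2\langle z^k,g^k\rangle/V_k+J_k',\qquad \E_k[(J_k')^2]\leq C\delta^2N_k,\label{split}\\
\E_k[J_k]=(2-\nu)s_k+O(\delta N_k),\qquad \E_k[J_k^2]=4s_k+O(\delta N_k).\label{Jmom}
\end{gather}
\end{lemma}

\begin{proof}
Since $\E[Pu\mid i]=\hat a_i$ is a unit vector, $\gamma\leq\delta$. Also $\|h^k\|\leq\delta\|d^k\|$. Suppose that $d^k\neq0$ and $\|v^k\|\leq2\delta\|d^k\|$, as is true for $k=1$. Then \eqref{rec} gives $\|v^{k+1}\|\leq(1+\omega)\delta\|d^k\|$, and so $\|d^{k+1}\|\geq(1-2\delta)\|d^k\|$. This closes the induction if $\delta\leq(1-\omega)/4$. It follows that $\|z^k\|^2$, $V_k$ and $V_{k+1}$ all equal $(1+O(\delta))\|d^k\|^2$, whence $|J_k|\leq C\delta$.

Next, $\gamma^2\E[\|Pu\|^4\mid i]\leq\delta^2\beta r$, so
\[
\E_k[\|h^k\|^4]\leq\delta^2\,\beta\gamma r\,\mu_kV_k^2=\delta^2\big(2\mu_k+(2-\nu)\beta\gamma\mu_k\big)V_k^2 .
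\]
As $\sum_i\pi_i\langle\hat a_i,d^k\rangle^4\leq q_k\|d^k\|^2$, we have $\beta\gamma\mu_k\leq Cs_k$. This proves \eqref{fourth}.

By \eqref{increment}, $V_kJ_k'=\|h^k\|^2+\bo\gamma(q_k-q_{k-1})$, where $|q_k-q_{k-1}|\leq C\|v^k\|_H\sqrt{V_k}$. Now \eqref{split} follows from \eqref{fourth} and $\gamma\leq\delta$. The first formula in \eqref{Jmom} follows from \eqref{drift}. By \eqref{moments}, the first term in \eqref{split} has conditional second moment $4s_k\|z^k\|^2/V_k=4s_k(1+O(\delta))$. The second formula in \eqref{Jmom} then follows by the Cauchy--Schwarz inequality.
\end{proof}

At a given step, $\delta\mu_k$ need not be small compared with $s_k$. The next lemma shows that $N_k$ is nevertheless bounded by a multiple of $\bn s_k$ on average, also when the average carries a slowly varying weight. It is the key step of the paper.

\begin{lemma}\label{lem:corrector}
There is an adapted sequence $R_k$ with $0\leq R_k\leq C$ and the following property. For each $K>0$ there are $\varepsilon_K,C_K>0$, depending only on $K$ and $\omega$, such that if $\delta\leq\varepsilon\leq\varepsilon_K$ and $\rho$ is a random variable with
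\begin{equation}\label{slow}
|\rho|\leq K\varepsilon,\qquad |\E_k[\rho]|+\E_k[\rho^2]\leq K(\bn s_k+\varepsilon N_k),
\end{equation}
then
\[
\E_k[(1+\rho)R_{k+1}]-R_k\leq-N_k+C_K\bn s_k .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the mean trajectory.} For a pair $X=(z,d^-)$ of vectors in the row space, define
\[
d(X)=\omega d^-+(1-\omega)z,\qquad \mathcal MX=\big(z-\gamma Hd(X),\,d(X)\big),\qquad V(X)=\|z\|^2+\bo\gamma\|d^-\|_H^2 .
\]
The states $X_k=(z^k,d^{k-1})$ satisfy $d(X_k)=d^k$, $\|X_k\|^2\leq CV_k$ and
\[
X_{k+1}=\mathcal MX_k-(\xi^k,0).
\]
The calculation \eqref{increment}, with $\gamma Hd(X)$ in place of $h^k$, gives
\[
V(\mathcal MX)-V(X)\leq-2\gamma\|d(X)\|_H^2+\gamma^2\|Hd(X)\|^2\leq-\gamma\|d(X)\|_H^2 .
\]
Hence $\gamma\sum_{j\geq0}\|d(\mathcal M^jX)\|_H^2\leq V(X)$, and the first component of each $\mathcal M^jX$ has norm at most $\sqrt{V(X)}$. The vector $d(\mathcal M^jX)$ is a convex combination of these components and $d^-$, so its norm is at most $C\|X\|$.

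Let $f_X(i,j)=\langle\hat a_i,d(\mathcal M^jX)\rangle$, which is linear in $X$. For a function $f$ of $(i,j)$, write $\int f=\gamma\sum_{j\geq0}\sum_i\pi_if(i,j)$. We have shown that
\begin{equation}\label{fbounds}
\sup|f_X|\leq C\|X\|,\qquad \int f_X^2\leq C\|X\|^2 .
\end{equation}
Define $\Phi(X)=\int f_X^4$. Then $0\leq\Phi(X)\leq C\|X\|^4$, and removing the term $j=0$ gives
\begin{equation}\label{poisson}
\Phi(\mathcal MX_k)=\Phi(X_k)-\mu_kV_k^2 .
\end{equation}
We set
\[
R_k=\frac{2\Phi(X_k)}{V_k^2}+\frac{2\kappa_k}{1-\omega},
\]
which lies in $[0,C]$.

\emph{Step 2: the effect of the noise on $\Phi$.} By \eqref{moments}, \eqref{fourth} and Jensen's inequality,
\[
\E_k[\xi^k]=0,\qquad \E_k[\xi^k(\xi^k)^\top]\preceq s_kV_kI,\qquad \E_k[\|\xi^k\|^4]\leq C\delta^2N_kV_k^2 .
\]
Let $f=f_{\mathcal MX_k}$ and $\tilde f=f_{(\xi^k,0)}$. The pointwise inequality $(f-\tilde f)^4\leq f^4-4f^3\tilde f+8f^2\tilde f^2+3\tilde f^4$ gives
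\begin{equation}\label{Phiexp}
\Phi(X_{k+1})\leq\Phi(\mathcal MX_k)+\Gamma_1+\Gamma_2,\qquad \Gamma_1=-4\int f^3\tilde f,\quad \Gamma_2=\int(8f^2\tilde f^2+3\tilde f^4)\geq0 .
\end{equation}
By \eqref{fbounds} and the Cauchy--Schwarz inequality, $\Gamma_1$ is an $\mathcal F_k$-measurable linear functional of norm at most $CV_k^{3/2}$, evaluated at $\xi^k$. Hence $\E_k[\Gamma_1]=0$ and $\E_k[\Gamma_1^2]\leq Cs_kV_k^4$. Each value $\tilde f(i,j)$ is a linear functional of $\xi^k$ of norm at most $C$, so $\E_k[\tilde f(i,j)^2]\leq Cs_kV_k$. Isotropy is what prevents a factor $r$ from appearing here. Since also $\int\tilde f^4\leq C\|\xi^k\|^4$, we get
\[
\E_k[\Gamma_2]\leq C(s_k+\delta^2N_k)V_k^2 .
\]

\emph{Step 3: the weight.} In this step $C_K$ may change from line to line. Let
\[
\rho'=(1+\rho)(1+J_k)^{-2}-1=\rho-2J_k+O(\rho^2+J_k^2).
\]
By Lemma \ref{lem:step}, $\rho'$ satisfies \eqref{slow} with $C_K$ in place of $K$. For small $\varepsilon_K$ we have $|\rho|,|\rho'|\leq1$. Multiply \eqref{Phiexp} by $(1+\rho')/V_k^2$, take conditional expectations and use \eqref{poisson}:
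\begin{align*}
\E_k\Big[(1+\rho)\frac{\Phi(X_{k+1})}{V_{k+1}^2}\Big]
&\leq\frac{\Phi(\mathcal MX_k)(1+|\E_k[\rho']|)+(\E_k[\rho'^2]\,\E_k[\Gamma_1^2])^{1/2}+2\E_k[\Gamma_2]}{V_k^2}\\
&\leq\frac{\Phi(X_k)}{V_k^2}-\mu_k+C_K(\bn s_k+\varepsilon N_k).
\end{align*}
Since $\Tr(H)=1$, we have $\E_k[\|h^k\|_H^2]=s_kV_k$. So \eqref{rec} and convexity give
\begin{align*}
\E_k[(1+\rho)\kappa_{k+1}]&\leq(1+C_K\varepsilon)\big(\omega\kappa_k+(1-\omega)s_k\big)\\
&\leq\kappa_k-(1-\omega)\kappa_k+C_K(s_k+\varepsilon N_k).
\end{align*}
Combining the two estimates and using $\mu_k+\kappa_k=N_k-\bn s_k$, we obtain
\[
\E_k[(1+\rho)R_{k+1}]-R_k\leq-2N_k+C_K(\bn s_k+\varepsilon N_k).
\]
It remains to take $\varepsilon_K\leq1/C_K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

\begin{proof}
Constants may now depend on $p_0$ as well.

(i) Let $W_k=V_k^{p/2}$ and $\rho=W_{k+1}/W_k-1$. By Taylor's formula,
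\[
\rho=\frac p2J_k+\frac{p(p-2)}8J_k^2+O(|p|\delta J_k^2).
\]
So \eqref{Jmom} gives a constant $C_1$ with
\[
\Big|\E_k[\rho]-\frac{p(p-\nu)}2s_k\Big|\leq C_1|p|\delta N_k .
\]
Together with $|\rho|\leq C|J_k|$, this shows that \eqref{slow} holds with $\varepsilon=\delta$. Put $W_k^\pm=W_k(1\pm C_1|p|\delta R_k)$. When we apply Lemma \ref{lem:corrector}, the terms in $N_k$ cancel, and we find
\begin{align*}
\E_k[W^+_{k+1}]-W^+_k&\leq\big(\tfrac12p(p-\nu)+C_2|p|\delta\bn\big)s_kW_k,\\
\E_k[W^-_{k+1}]-W^-_k&\geq\big(\tfrac12p(p-\nu)-C_2|p|\delta\bn\big)s_kW_k .
\end{align*}
We have $\bn\leq1+p_0+|p-\nu|$. Let $C_3=8C_2(1+p_0)$. If $\delta\leq1/(8C_2)$ and $|p-\nu|\geq C_3\delta$, then $C_2\delta\bn\leq|p-\nu|/4$. For small $\delta$ we also have
\[
\tfrac12W_k\leq W_k^-\leq W_k\leq W_k^+\leq2W_k,\qquad s_k\geq\tfrac12\beta\gamma^2\lambda_r .
\]
Therefore $\E_k[W^+_{k+1}]\leq\eta_pW^+_k$ if $p(p-\nu)<0$, which also shows that $\eta_p>0$. Likewise $\E_k[W^-_{k+1}]\geq\eta_pW^-_k$ if $p(p-\nu)>0$. Since $W_k^\pm$ and $\|d^k\|^p$ agree up to constant factors, (i) follows.

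(ii) If $\nu\geq2C_3\delta$, take $p=\min\{1,\nu/2\}$. By (i), $\E[\|d^k\|^p]$ decays geometrically. So does $\E[\|g^k\|^p]$, because $\E_k[\|g^k\|^2]\leq n\beta\gamma^2\|d^k\|^2$. By Markov's inequality and the Borel--Cantelli lemma, $d^k$ and $g^k$ decay geometrically almost surely. The claim follows from \eqref{rec} and \eqref{average}.

If $\nu\leq-2C_3\delta$, take $p=\max\{-1,\nu/2\}$. Again $p(p-\nu)<0$, so $\|d^k\|^p$ decays geometrically almost surely. As $p<0$, this is exponential divergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:student} and Corollary \ref{cor}}

We may assume that $\nu_0\leq1$, and constants may now depend on $\nu_0$. Write
\[
\langle y\rangle=\sqrt{1+y^2},\qquad \zeta=\frac{\nu_0}2,\qquad w(y)=\langle y\rangle^{-\zeta},\qquad
\mathcal Lf(y)=\frac{\nu+y^2}2f''(y)+\frac{\nu+1}2\,yf'(y).
\]

\begin{lemma}\label{lem:test}
For all $\nu\geq\nu_0$ we have $\mathcal LF_\nu=0$ and $\mathcal Lw\leq-\zeta\nu w/16$. Moreover, both $f=F_\nu$ and $f=w$ satisfy
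\begin{equation}\label{derivs}
|f^{(l)}(y)|\leq C\langle y\rangle^{-l}w(y),\qquad l=1,2,3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(y)=(\nu+1)y/(\nu+y^2)$. Then $F_\nu''=-\psi F_\nu'$, which gives $\mathcal LF_\nu=0$, and $F_\nu'''=(\psi^2-\psi')F_\nu'$. For $\nu_0\leq\nu\leq6$ we have $F_\nu'\leq C\langle y\rangle^{-1-\nu_0}$, $|\psi|\leq C\langle y\rangle^{-1}$ and $|\psi'|\leq C\langle y\rangle^{-2}$. For $\nu\geq6$ we have $F_\nu'\leq(1+y^2/6)^{-3}$, $|\psi|\leq2|y|$ and $|\psi'|\leq2$. In both cases \eqref{derivs} follows for $F_\nu$, and it is clear for $w$.

Since $\zeta\leq\min\{1,\nu\}/2$, differentiation gives
\[
\frac{2(1+y^2)^2}{\zeta}\,\frac{\mathcal Lw}{w}=-\nu+(\nu\zeta-2)y^2+(\zeta-\nu)y^4\leq-\nu\Big(1-\frac{y^2}2+\frac{y^4}2\Big)\leq-\frac\nu8(1+y^2)^2 .
\]
The last step is the inequality $7-6y^2+3y^4\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:student}]
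For small $\delta_0$, Theorem \ref{thm:threshold} shows that $V_k\to0$ and $y^k\to x^\infty-x^0_*$ almost surely. Let $\varepsilon=\delta+\sqrt\nu\delta_\theta$. We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is trivial for large $C$. Fix $t\in\R$ and set
\[
Y_k=\frac{tD-\sqrt\nu\,\langle\theta,y^k\rangle}{\sqrt{V_k}} .
\]
Then $Y_k\to+\infty$ on $\{\Theta<t\}$ and $Y_k\to-\infty$ on $\{\Theta>t\}$. We show that $F_\nu(Y_k)$ is nearly a martingale over the whole infinite run.

\emph{Step 1: one step of $Y_k$.} We have
\[
Y_{k+1}=(Y_k+U_k)(1+J_k)^{-1/2},\qquad U_k=\sqrt{\nu/V_k}\,\langle\theta,g^k\rangle .
\]
Here $|U_k|\leq C\varepsilon$. By \eqref{moments} and $\theta\perp z^k$,
\[
\E_k[U_k]=0,\qquad \E_k[U_k^2]=\nu s_k,\qquad \E_k[U_k\langle z^k,g^k\rangle]=0 .
\]
So \eqref{split} gives $\E_k[U_kJ_k]=\E_k[U_kJ'_k]=O(\delta N_k)$. The increment $\Delta_k=Y_{k+1}-Y_k$ has the expansions
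\begin{align*}
\Delta_k&=U_k-\tfrac12Y_kJ_k+\tfrac38Y_kJ_k^2-\tfrac12U_kJ_k+O\big(\varepsilon\langle Y_k\rangle J_k^2\big)\\
&=U_k-\tfrac12Y_kJ_k+O\big(\varepsilon\langle Y_k\rangle|J_k|\big).
\end{align*}
In particular $|\Delta_k|\leq C\varepsilon\langle Y_k\rangle\leq\langle Y_k\rangle/2$. Using \eqref{Jmom} in the first and second expansions respectively, we obtain
\begin{equation}\label{Dmom}
\begin{aligned}
\E_k[\Delta_k]&=\tfrac12(\nu+1)Y_ks_k+O\big(\varepsilon N_k\langle Y_k\rangle\big),\\
\E_k[\Delta_k^2]&=(\nu+Y_k^2)s_k+O\big(\varepsilon N_k\langle Y_k\rangle^2\big).
\end{aligned}
\end{equation}
Hence also $\E_k[|\Delta_k|^3]\leq C\varepsilon N_k\langle Y_k\rangle^3$. Between $Y_k$ and $Y_{k+1}$, the function $\langle y\rangle$ stays within a factor $2$ of $\langle Y_k\rangle$. Taylor's formula and \eqref{derivs} therefore give, for $f=F_\nu$ and for $f=w$,
\begin{equation}\label{ito}
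\E_k[f(Y_{k+1})]-f(Y_k)=s_k\,\mathcal Lf(Y_k)+O\big(\varepsilon N_kw(Y_k)\big).
\end{equation}

\emph{Step 2: summing the errors.} Let $W_k=w(Y_k)$ and $\rho=W_{k+1}/W_k-1$. We have $|\rho|\leq C|\Delta_k|/\langle Y_k\rangle$ and $|\mathcal Lw|\leq C\bn w$. By \eqref{Dmom} and \eqref{ito}, $\rho$ satisfies \eqref{slow} with some $K$ depending only on $\omega$ and $\nu_0$. Since $\nu\geq\nu_0\bn/2$, Lemma \ref{lem:test} and \eqref{ito} give
\[
\E_k[\rho]\leq-c_1\bn s_k+C\varepsilon N_k,\qquad c_1=\zeta\nu_0/32 .
\]
Put $c_2=c_1/C_K$ and $\widetilde W_k=W_k(1+c_2R_k)$. For small $\varepsilon$, Lemma \ref{lem:corrector} yields
\[
\E_k[\widetilde W_{k+1}]-\widetilde W_k\leq(C\varepsilon-c_2)N_kW_k\leq-\tfrac12c_2N_kW_k .
\]
As $\widetilde W_k\geq0$ and $\widetilde W_1\leq C$, we conclude that
\begin{equation}\label{green}
\sum_{k\geq1}\E[N_kw(Y_k)]\leq C .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{ito}, \eqref{green} and $\mathcal LF_\nu=0$,
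\[
|\E[F_\nu(Y_k)]-F_\nu(Y_1)|\leq C\varepsilon\qquad\text{for all }k .
\]
Since $Y_1=t(1+O(\delta))$ and $|yF_\nu'(y)|\leq C$, we have $|F_\nu(Y_1)-F_\nu(t)|\leq C\delta$. If $\Prob(\Theta=t)=0$, then $\E[F_\nu(Y_k)]\to\Prob(\Theta\leq t)$ by dominated convergence. This proves the bound for all but countably many $t$, and right continuity extends it to all $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $y^\infty=x^\infty-x_*^0$. By Theorem \ref{thm:student}, the law of $\langle\theta,y^\infty\rangle/D$ converges in Kolmogorov distance to that of $G_1/\chi_\nu$, where $G_1\sim\mathcal N(0,1)$ is independent of $\chi_\nu$. The convergence is uniform over unit vectors $\theta\in\Null(A)$. Part (i) follows from the Cram\'er--Wold device.

It also follows that the characteristic functions of these variables converge to $\varphi(t)=\E[\exp(-t^2/(2\chi_\nu^2))]$, uniformly in $\theta$ and locally uniformly in $t$. Let $G$ be a standard Gaussian vector in $\Null(A)$, independent of $y^\infty$. Then $\|G\|/\sqrt{n-r}\to1$ in probability. Conditioning first on $y^\infty$ and then on $G$, we get
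\[
\E\Big[\exp\Big(-\frac{t^2\|y^\infty\|^2}{2(n-r)D^2}\Big)\Big]=\E\Big[\cos\frac{t\langle G,y^\infty\rangle}{D\sqrt{n-r}}\Big]\longrightarrow\varphi(t).
\]
Part (ii) follows from the continuity theorem for Laplace transforms.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

We use two standard facts about $L^2$-bounded martingales $M$ that start at zero. Denote by $\operatorname{qv}(M)$ the sum of the conditional variances of the increments. First, stopping and Chebyshev's inequality give
\begin{equation}\label{lenglart}
\Prob(|M_\infty|>t_1)\leq t_2/t_1^2+\Prob(\operatorname{qv}(M)>t_2),\qquad t_1,t_2>0 .
\end{equation}
Second, suppose that along a sequence of such martingales $\operatorname{qv}(M)\to1$ in probability, and that for each $\varepsilon>0$,
\begin{equation}\label{condlind}
\sum_k\E_k\big[(M_{k+1}-M_k)^2\mathbf 1_{\{|M_{k+1}-M_k|>\varepsilon\}}\big]\to0\quad\text{in probability}.
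\end{equation}
Then $M_\infty$ converges in distribution to $\mathcal N(0,1)$. This is \cite[Corollary 3.1]{HH} with a constant limiting variance, for which the filtrations need not be nested. It is applied after cutting each martingale at a large deterministic time.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By scaling, let $D=1$. Put $\mathcal T=\beta\gamma^2\sum_{k\geq1}q_k$, so that $\E[\mathcal T]=\tau$. Since $\nu\to\infty$ and $\gamma\to0$, we have $V_1\to1$, and Theorem \ref{thm:ms} gives $\nu\tau\to1$ and $r\tau=O(1)$. By \eqref{drift}, $V_k$ is a nonnegative supermartingale, so $V^*=\sup_kV_k$ satisfies $\Prob(V^*>t)\leq V_1/t$. By \eqref{average}, $\|d^k\|^2\leq V^*$ for all $k$.

We first show that $\nu\mathcal T\to1$ in probability. As $V_k\to0$ almost surely, summing \eqref{increment} and using \eqref{drift} gives
\[
(\nu-2)\mathcal T=V_1-\bo\gamma\sum_k\|v^k\|_H^2-2\sum_k\langle z^k,\xi^k\rangle+\sum_k\big(\|h^k\|^2-\E_k[\|h^k\|^2]\big).
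\]
By \eqref{sumdrift}, the nonnegative term $\bo\gamma\sum_k\|v^k\|_H^2$ has mean $V_1-(\nu-2)\tau\to0$. The second sum is a martingale with $\operatorname{qv}\leq V^*\mathcal T$, so it tends to zero in probability by \eqref{lenglart}.

In the third sum, split $\|h^k\|^2$ according to whether $\gamma\|Pu\|>\varepsilon$ or not, and center both parts. By \eqref{lindeberg}, the first part has $L^1$ norm $o(r\tau)=o(1)$. The second part is a martingale with $\operatorname{qv}\leq\varepsilon^2V^*r\mathcal T$, and $V^*r\mathcal T$ is bounded in probability. (Both this martingale and the previous one are square integrable at each finite time after stopping when $V_k$ exceeds a fixed level, which is all that \eqref{lenglart} requires.) Since $\varepsilon$ is arbitrary, the third sum also tends to zero in probability. Thus $\nu\mathcal T\to1$ in probability.

Now let $M_k=\sqrt\nu\langle\theta,y^k\rangle$. Then $M_\infty=\Theta$ and $\operatorname{qv}(M)=\nu\mathcal T$. On the event $\{V^*\leq t^2\}$, an increment can exceed $\varepsilon$ in modulus only if $\sqrt\nu\gamma|\langle\theta,u\rangle|>\varepsilon/t$. On that event, \eqref{lindeberg} bounds the sum in \eqref{condlind} by $o(1)\,\nu\mathcal T$. Since $t$ can be taken arbitrarily large, \eqref{condlind} holds, and the theorem follows.
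\end{proof}

\end{document}
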